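# The Undecidability of Hybrid Logic with Only Exclusive Or: Reflexive Frames, Symmetric Frames, and Two Equivalence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid logic with the downarrow binder often becomes tractable when Boolean connectives are removed. We show that removing the @-operator and all connectives except exclusive or need not even restore decidability. Satisfiability for this fragment is coRE-complete over reflexive frames, over symmetric frames, and over frames with two equivalence relations, already for sentences with one state variable and no nominals.

With at least two modalities and no bound on the variables, we obtain a dichotomy for all frame classes given by totality and finitely many path conditions, such as reflexivity, symmetry or transitivity. The fragment is in P if no path condition is imposed, and coRE-complete otherwise. Over two or more equivalence relations, we prove such a dichotomy for the @-free language across all sets of Boolean connectives.

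**Keywords:** hybrid logic, satisfiability, undecidability, exclusive or, Post's lattice

## 1 Introduction

The binder $\downarrow$ lets a modal formula name the current state and recognise it later. This makes satisfiability undecidable [1,4], and a single state variable suffices [11]. Decidability returns over transitive frames [14], but is lost again when there are several relations, even if they are equivalence relations [13].

Meier, Mundhenk, Schneider, Thomas, Weber and Weiss [12] asked which Boolean connectives are responsible for this behaviour. They classified most fragments along Post's lattice, for one relation that is arbitrary, transitive, total or an equivalence relation. Every fragment they prove undecidable can express all Boolean functions. They left the fragments based on exclusive or, the *affine* fragments, open. They also suggested that many of their upper bounds extend to several modalities. See [6] for a sequel on linear frames and [3] for a survey.

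For affine modal logic, Hemaspaandra, Schnoor and Schnoor [7] proved tractability over arbitrary and total frames. Krebs and Meier [9] proved NP-hardness over two equivalence relations. Theirs is the strongest published lower bound we know of that applies to affine hybrid logic without @. In first-order logic, Löb [10] reduced validity to formulae whose only connective is the biconditional. His reduction raises the arity of predicates, which is not possible in a modal language.

We show that affine hybrid logic without @ is undecidable under very mild frame conditions. Over two equivalence relations, this raises the lower bound from NP to coRE, where it is tight. Table 1 shows the resulting classification.

| Conditions imposed on the relations | One modality | Two or more |
|---|---|---|
| none, or only totality | in P | in P |
| reflexivity or symmetry, but neither transitivity nor Euclideanness | **coRE-complete** | **coRE-complete** |
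| transitivity or Euclideanness | decidable | **coRE-complete** |

*Table 1. Satisfiability with $\Diamond$, $\downarrow$ and $\oplus$ under combinations of the five conditions named. In the last two rows, one constrained relation suffices.*

The difficulty is that a reduction normally enforces a suitable frame by a conjunction of axioms, and here conjunction is missing. We construct an affine formula that *implies* $\varphi\wedge\psi$ on every frame of the class and is *equivalent* to it on suitable frames (Section 3.1). A reduction built from this formula never has to enforce suitability. The main tool is that an exclusive or of diamonds can test linear independence. The two-argument case of this formula already stands in for conjunction in [9].

Sections 3.2 and 3.3 prove the lower bounds, first for pure sentences and then for one variable. Both use the spypoint technique of [4]. Section 3.4 gives the decidable cases. Section 3.5 treats the remaining clones over equivalence relations. It also shows that the $\mathrm{AC}^0[2]$ upper bound of [12] for negation fails with a second modality.

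## 2 Preliminaries

**Boolean Functions and Clones.** For a finite set $B$ of Boolean functions, $[B]$ is the clone generated by $B$. We write $\mathsf L$, $\mathsf M$, $\mathsf R_1$ and $\mathsf N$ for the clones of affine, monotone, 1-reproducing and essentially unary functions. A clone with both constants is contained in $\mathsf M$, equals $\mathsf N$, or contains $\mathsf L$ [15]. Hence $\oplus\in[B\cup\{1\}]$ unless $B$ is contained in $\mathsf R_1$, $\mathsf M$ or $\mathsf N$.

**Hybrid Logic.** The operator @ does not occur in this paper. Formulae with $k$ modalities are given by
$$\varphi ::= a \mid c(\varphi,\dots,\varphi)\mid \Diamond_i\varphi\mid\Box_i\varphi\mid{\downarrow}x.\varphi ,$$
where $a$ is a proposition, nominal or state variable, $c\in B$, and $1\le i\le k$. They are evaluated at a state of a Kripke structure on a *$k$-frame* $(W,R_1,\dots,R_k)$, under an assignment of states to variables. A nominal or variable holds exactly at the state it names, and ${\downarrow}x$ assigns the current state to $x$. We write $\Diamond,\Box,R$ for $\Diamond_1,\Box_1,R_1$. A *sentence* has no free variables. We call it *pure* if it has neither propositions nor nominals.

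An *xor-formula* uses only atoms, $\oplus$, $1$, $\Diamond_i$ and $\downarrow$. In xor-formulae, $\neg\varphi$ abbreviates $\varphi\oplus1$, and $0,\leftrightarrow,\Box_i$ are derived as usual. Since $1\equiv{\downarrow}x.x$, xor-formulae can be effectively rewritten over $B$ whenever $\oplus\in[B\cup\{1\}]$. If $B\subseteq\mathsf L$, then $B$-formulae can be rewritten as xor-formulae in polynomial time.

**Properties of Frames.** A relation is *total* if every state has a successor. A *path condition* is a condition
$$\forall u,v,w\ (uR^mv\wedge uR^nw\to vRw),\qquad m,n\ge0,\quad (m,n)\ne(0,1).$$
The excluded pair gives a tautology. The pairs $(0,0)$, $(1,0)$, $(0,2)$ and $(1,1)$ give reflexivity, symmetry, transitivity and Euclideanness. Equivalence relations satisfy all path conditions. $\mathsf{ER}_k$ is the class of frames with $k$ equivalence relations.

**The Satisfiability Problem.** $\mathfrak F\text{-SAT}(B)$ asks whether a given $B$-formula is satisfiable on a frame in $\mathfrak F$. If $\mathfrak F$ is defined by a first-order sentence, the standard translation puts this problem in coRE. Hardness for coRE refers to computable many-one reductions.

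**Known results.** We use the following facts.

**Theorem 2.1.**

1. *Satisfiability of first-order sentences over graphs (one symmetric irreflexive relation) is coRE-complete; see [17] and [8, Section 5.5].*
2. *It is coRE-complete whether a finite set of Wang tiles tiles $\mathbb Z^2$, or equivalently $\mathbb N^2$ [2].*
3. *For $k=1$, satisfiability with $\wedge,\vee,\neg$ over transitive frames is decidable [14, Theorem 1].*
4. *Satisfiability of monadic first-order logic with equality is decidable; see [5].*

## 3 Results

### 3.1 Saying "and" with "xor"

For $n\ge1$, define
$$\mathrm{Ind}(\varphi_1,\dots,\varphi_n)=\bigoplus_{\emptyset\ne S\subseteq\{1,\dots,n\}}\Diamond\bigoplus_{j\in S}\varphi_j .$$

**Lemma 3.1.** *$\mathrm{Ind}(\varphi_1,\dots,\varphi_n)$ holds at $w$ if and only if the $\varphi_j$, viewed as functions from the successors of $w$ to $\mathbb F_2$, are linearly independent.*

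*Proof.* The sets $S$ whose sum vanishes on all successors form a subspace of $\mathbb F_2^n$, say of dimension $d$. Exactly $2^n-2^d$ of the diamonds are true. This number is odd if and only if $d=0$. ∎

For a list $\bar x$ of variables, put
$$\langle\bar x\rangle\varphi=\mathrm{Ind}(\bar x,\varphi),\qquad [\bar x]\varphi=\langle\bar x\rangle1\oplus\langle\bar x\rangle\neg\varphi .$$
By Lemma 3.1, both formulae require that $\bar x$ names pairwise distinct successors. In addition, $\langle\bar x\rangle\varphi$ says that $\varphi$ holds at some other successor. The formula $[\bar x]\varphi$ says that other successors exist and that $\varphi$ holds at all of them.

Thus we can check that a named state is a successor, but the check excludes that state from further evaluation. A path condition gets around this by leading us back to the state where the check was made.

**Lemma 3.2.** *Let $R$ satisfy a path condition. Let $u$ and $v$ be reflexive states with $uR^*v$, $vRw$ and $wRu$. Then $wRw$, or $tRw$ for every successor $t$ of $w$.*

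*Proof.* We lengthen walks using the loops at $u$ and $v$. The cases $(0,0)$ and $(1,0)$ are immediate.

If $m,n\ge1$, then $vR^mw$ and $vR^nw$, so $wRw$.

If $m=0$ and $n\ge2$, then $uRaRb$ implies $uR^nb$ and hence $uRb$. By induction along the walk from $u$ to $w$, we get $uRw$. Now $wRuRw$ gives $wR^nw$, so $wRw$.

If $m\ge2$ and $n=0$, the condition says that $aR^mb$ implies $bRa$. Let $wRt$. From $vR^mw$ and $vR^mt$ we get $wRv$ and $tRv$. Then $tR^mv$, so $vRt$. Finally $wRvRt$ gives $wR^mt$, so $tRw$. ∎

Call $R$ *padded* if every state lies in a five-element set $Q$ such that $Q\times Q\subseteq R$ and at most one member of $Q$ has a successor outside $Q$. For formulae $\varphi,\psi$ in which $x_1,\dots,x_5,y$ are not free, define
$$\begin{aligned}
A\varphi&=[x_1,x_2]\,[x_1,x_2]\,[x_2,x_3,x_4,x_5]\varphi,\\
\mu&={\downarrow}y.\langle x_1,x_2,x_3,y\rangle A\varphi,\\
\nu&={\downarrow}y.\langle x_1,x_2,x_4,y\rangle A\psi,\\
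\mathrm{And}(\varphi,\psi)&={\downarrow}x_1.\langle x_1\rangle{\downarrow}x_2.\langle x_1,x_2\rangle{\downarrow}x_3.\langle x_1,x_2,x_3\rangle\\
&\qquad{\downarrow}x_4.\langle x_1,x_2,x_3,x_4\rangle{\downarrow}x_5.\,\mathrm{Ind}(x_1,x_2,\mu,\nu).
\end{aligned}$$

**Lemma 3.3.**

1. *If $R$ satisfies a path condition, then $\mathrm{And}(\varphi,\psi)$ implies $\varphi\wedge\psi$.*
2. *If $R$ is padded, then $\varphi\wedge\psi$ implies $\mathrm{And}(\varphi,\psi)$.*

*Proof.* (1) Let $\mathrm{And}(\varphi,\psi)$ hold at $u_1$. Then $u_1$ is reflexive, and there is a walk $u_1R\cdots Ru_5$ of distinct states such that $\mathrm{Ind}(x_1,x_2,\mu,\nu)$ holds at $u_5$ when each $x_j$ names $u_j$.

By independence, $\mu$ holds at some successor $v$ of $u_5$. So $v$ is reflexive and has a successor $w\notin\{u_1,u_2\}$ that satisfies $A\varphi$. In particular, $wRu_1$, and $w$ has a successor outside $\{u_1,u_2\}$.

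By Lemma 3.2 there is a state $t\notin\{u_1,u_2\}$ with $wRtRw$; if $w$ is reflexive, take $t=w$. Following this walk through the first two operators of $A\varphi$, we find that $[x_2,x_3,x_4,x_5]\varphi$ holds at $w$. Since $u_1$ is a successor of $w$ different from $u_2,\dots,u_5$, it satisfies $\varphi$. The same argument with $\nu$ gives $\psi$.

(2) Let $\varphi\wedge\psi$ hold at $u_1$, and take a set $Q\ni u_1$ as in the definition. Enumerate it as $u_1,\dots,u_5$ so that $u_3,u_4,u_5$ have successor set exactly $Q$, and bind $x_j$ to $u_j$.

At $u_3,u_4,u_5$, the formula $[x_2,x_3,x_4,x_5]\varphi$ holds, and therefore so does $A\varphi$. The same goes for $A\psi$. On $(u_3,u_4,u_5)$, the formula $\mu$ thus has values $(0,1,1)$ and $\nu$ has values $(1,0,1)$, while $x_1$ and $x_2$ vanish. Hence $x_1,x_2,\mu,\nu$ are independent on $Q$. ∎

**Lemma 3.4.** *From a sentence $\theta$ over $\wedge,\vee,\neg$ one can compute an xor-sentence $\theta^+$, pure if $\theta$ is, with the following properties. If $R$ satisfies a path condition, then $\theta^+$ implies $\theta$. If $R$ is also padded, then $\theta^+$ is equivalent to $\theta$.*

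*Proof.* Put $\theta$ into negation normal form and rename its variables apart from $x_1,\dots,x_5,y$. Keep literals, modal operators and binders, and set
$$(\varphi\wedge\psi)^+=\mathrm{And}(\varphi^+,\psi^+),\qquad(\varphi\vee\psi)^+=\varphi^+\oplus\psi^+\oplus\mathrm{And}(\varphi^+,\psi^+).$$
By Lemma 3.3, these formulae imply $\varphi^+\wedge\psi^+$ and $\varphi^+\vee\psi^+$ respectively, with equivalence if $R$ is padded. Both claims follow by induction, since $\Diamond_i$, $\Box_i$ and $\downarrow$ are monotone. ∎

### 3.2 One path condition is enough

**Theorem 3.5.** *Let $\oplus\in[B\cup\{1\}]$. Let $\mathfrak F$ be a class of $k$-frames, in each of which $R_1$ satisfies some path condition. Assume that*

- *(a) $k=1$ and $\mathfrak F$ contains all frames that are both reflexive and symmetric, or*
- *(b) $k\ge2$ and $\mathfrak F\supseteq\mathsf{ER}_k$.*

*Then $\mathfrak F\text{-SAT}(B)$ is coRE-hard, even for pure sentences.*

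*Proof.* Let $\chi$ be a first-order sentence over one binary relation $E$, written with $\neg,\wedge,\exists$. Assume that its conjuncts include $\exists a\,(a=a)$ and the graph axioms. Let $s$ be a new state variable.

In case (a), put $\blacklozenge=\Diamond$, $\delta=\Diamond\neg\Diamond s$ and $\varepsilon_b=\Diamond b$. In case (b), put $\blacklozenge=\Diamond_2$, $\delta=\neg s$ and
$$\varepsilon_b=\Diamond_1\big(\neg\Diamond_2s\wedge\Diamond_2\Diamond_1\Diamond_2(\neg\Diamond_2s\wedge\Diamond_1b)\big).$$
Translate first-order formulae by keeping $\neg,\wedge$ and setting
$$(a=b)'=\blacklozenge(a\wedge b),\quad E(a,b)'=\blacklozenge(a\wedge\neg b\wedge\varepsilon_b),\quad(\exists a\,\xi)'=\blacklozenge{\downarrow}a.\big(\delta\wedge\blacklozenge(s\wedge\xi')\big).$$
Let $\theta={\downarrow}s.\chi'$.

Consider any frame and any state $r$, named $s$. Let $D$ be the set of states that satisfy $\delta$ and are linked to $r$ in both directions by the relation of $\blacklozenge$. Let $E_D$ consist of the pairs $(u,v)$ of distinct members of $D$ such that $\varepsilon_b$ holds at $u$ when $b$ names $v$. By induction, for assignments into $D$, the formula $\xi'$ holds at $r$ exactly if $(D,E_D)\models\xi$.

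Consequently, if $\theta^+$ is satisfiable over $\mathfrak F$, then $\theta$ is satisfiable by Lemma 3.4, and $\chi$ has a model.

Conversely, let $(V,E)\models\chi$. We construct a frame in $\mathfrak F$ with $R_1$ padded and $(D,E_D)=(V,E)$. By Lemma 3.4, it satisfies $\theta^+$ at $r$.

*Case (a).* Add to the graph a vertex $r$ adjacent to all of $V$. Extend each vertex of $V\cup\{r\}$ to a five-element clique by four new vertices, and add all loops. This frame is reflexive, symmetric and padded. A neighbour of $r$ has a neighbour not adjacent to $r$ exactly if it lies in $V$. So $D=V$ and $E_D=E$.

*Case (b).* Take a state $r$, states $u$ and $\hat u$ for each $u\in V$, and a state $(u,v)$ for each $(u,v)\in E$.

- The $R_1$-classes are $\{r\}$, the sets $\{u,\hat u\}$ and the sets $\{(u,v),(v,u)\}$, each filled up to size five with new states.
- The $R_2$-classes are $\{r\}\cup V$, the sets $\{\hat u\}\cup\{(u,v):uEv\}$, and singletons for the filling states.
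- All further relations are the identity.

Then $R_1$ is padded and $D=V$. For $u\in V$, let $Z_u$ be the set of states reached from $u$ by an $R_1$-step that leaves $\{r\}\cup V$, followed by an $R_2$-step. It consists of $\hat u$, the pairs with first component $u$, and the filling states of $\{u,\hat u\}$. When $b$ names $v$, the formula $\varepsilon_b$ holds at $u$ exactly if some $R_1$-class meets both $Z_u$ and $Z_v$. For $u\ne v$ this means $uEv$.

The theorem now follows from Theorem 2.1(1). ∎

### 3.3 One variable is enough

Over reflexive or symmetric frames, propositions can replace all variables but one. This is optimal for nominal-free sentences over reflexive frames, symmetric frames and $\mathsf{ER}_k$, since the modal logics of these classes are decidable.

Fix a proposition $q$. For sentences $\varphi,\psi$, define
$$\begin{aligned}
A_1\varphi&=[x]\,[x]\big(\Box\varphi\oplus\Box(\varphi\leftrightarrow x)\big),\\
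\mathrm{And}_1(\varphi,\psi)&={\downarrow}x.\,\mathrm{Ind}\big(x,\ A_1\varphi,\ \langle x\rangle(q\oplus A_1\psi)\oplus\langle x\rangle q\big).
\end{aligned}$$
Four distinct states $v_1,\dots,v_4\neq u$ are *helpers* of $u$ if $v_1,v_2$ have successor set $\{u,v_1,v_2\}$, if $v_3,v_4$ have successor set $\{u,v_3,v_4\}$, if all four are successors of $u$, and if $v_4$ is the only one of them that satisfies $q$.

**Lemma 3.6.**

1. *If $R$ is reflexive or symmetric, then $\mathrm{And}_1(\varphi,\psi)$ implies $\varphi\wedge\psi$.*
2. *Let $u$ have helpers $v_1,\dots,v_4$, and let each of $\varphi,\psi$ be constant on $\{v_1,v_2\}$ and on $\{v_3,v_4\}$. If $u$ satisfies $\varphi\wedge\psi$, then it satisfies $\mathrm{And}_1(\varphi,\psi)$.*

*Proof.* Let $x$ name the state $u$ of evaluation.

(1) By independence from $x$, the formula $A_1\varphi$ holds at some $w\ne u$. Then $wRu$, and $w$ has a successor other than $u$. Reflexivity or symmetry gives $t\ne u$ with $wRtRw$. So $\Box\varphi$ or $\Box(\varphi\leftrightarrow x)$ holds at $w$, and either one forces $\varphi$ at $u$.

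If $A_1\psi$ were false at all states other than $u$, the third argument of $\mathrm{Ind}$ would vanish everywhere. So the same reasoning applies to $\psi$.

(2) At each helper, exactly one of $\Box\varphi$ and $\Box(\varphi\leftrightarrow x)$ holds. Hence $A_1\varphi$ holds at all helpers, and likewise $A_1\psi$. On $(u,v_1,v_3)$, the three arguments of $\mathrm{Ind}$ have values $(1,0,0)$, $(*,1,1)$ and $(*,1,0)$. These are independent. ∎

**Theorem 3.7.** *Let $\oplus\in[B\cup\{1\}]$. Let $\mathfrak F$ be a class of 1-frames, each reflexive or symmetric, that contains all frames with both properties. Then $\mathfrak F\text{-SAT}(B)$ is coRE-hard, even for nominal-free sentences with one state variable.*

*Proof.* Let $\mathcal T$ be a finite set of Wang tiles. We use propositions $s$ and $p_{c,t}$ for $c\in\mathbb Z_5^2$ and $t\in\mathcal T$. Let $d$ range over the four directions $\pm(1,0),\pm(0,1)$, and let $\mathcal T(t,d)$ be the set of tiles that fit next to $t$ in direction $d$.

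Put $\pi_c=\bigoplus_tp_{c,t}$ and $\boxdot\varphi=\neg\mathrm{Ind}(s,\neg\varphi)$. At a state with exactly one successor satisfying $s$, the formula $\boxdot\varphi$ says that all other successors satisfy $\varphi$. At a state with no such successor it is true. Define
$$\begin{aligned}
\mathit{cell}_{c,t}={}&p_{c,t}\wedge\bigwedge_{t'\ne t}\neg p_{c,t'}\wedge\neg s\wedge\Diamond s\wedge({\downarrow}x.\Box\Diamond x)\wedge\bigwedge_{n\in\{2,4\}}{\downarrow}x.\boxdot^n(\pi_c\leftrightarrow x),\\
\mathit{step}_{c,t}={}&\neg p_{c,t}\vee\Big(p_{c,t}\wedge\bigwedge_d\Diamond\bigvee_{t'\in\mathcal T(t,d)}\mathit{cell}_{c+d,t'}\Big),\\
\theta={}&s\wedge\big({\downarrow}x.\Box\Box\Box(s\leftrightarrow x)\big)\wedge\Big(\Diamond\Diamond\bigvee_t\mathit{cell}_{0,t}\Big)\wedge\bigwedge_{c,t}\Box\,\mathit{step}_{c,t}.
\end{aligned}$$
Each list of conjuncts is written out and bracketed from the left. Thus $\theta$ is built from one-variable xor-sentences by $\wedge,\vee,\Diamond,\Box$. Obtain $\theta^\circ$ by replacing $\wedge$ with $\mathrm{And}_1$ and $\vee$ with $\oplus$. We show that $\theta^\circ$ is satisfiable over $\mathfrak F$ if and only if $\mathcal T$ tiles the plane.

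*From a model to a tiling.* Let $\theta^\circ$ hold at $r$. By Lemma 3.6(1) and monotonicity, so does $\theta$. Call $a$ a *$c$-cell* if $rR^2a$ and $a$ satisfies $\mathit{cell}_{c,t}$ for some $t$. This $t$ is determined by $a$ and $c$.

A $c$-cell $a$ has a successor satisfying $s$, and by the second conjunct of $\theta$ every such successor equals $r$. From ${\downarrow}x.\Box\Diamond x$ we get $rRa$. So the step formulae apply to $a$: for every $d$, some successor of $a$ is a $(c+d)$-cell with a fitting tile. Since cells do not satisfy $s$, the $\boxdot$-conjuncts yield the following.

**Claim.** A walk of length 2 or 4 through cells that starts and ends at $c$-cells is closed.

Let $b$ be a $(c+d)$-cell with $aRb$. Some successor of $b$ is a $c$-cell, and by the Claim it is $a$. If $b'$ is also a $(c+d)$-cell with $aRb'$, the walk $bRaRb'$ shows $b=b'$. Thus each direction $d$ defines a function from $c$-cells to $(c+d)$-cells, along edges that can be walked both ways.

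Going right and then up, or up and then right, leads to two $(c+(1,1))$-cells joined by a walk of length 4. By the Claim they coincide. Starting from a $0$-cell, we therefore obtain a tiling of $\mathbb N^2$.

*From a tiling to a model.* Take the grid graph on $\mathbb Z^2$ and a state $r$ adjacent to all grid points. Give each of these states four new helpers, and add all loops. The frame is reflexive and symmetric. Let $s$ hold only at $r$, and let $p_{c,t}$ hold at the grid points congruent to $c$ that carry $t$.

Helpers of grid points have no successor satisfying $s$, and they satisfy no $\pi_c$. Distinct congruent grid points have grid distance at least 5. Hence $\mathit{cell}_{c,t}$ holds exactly where $p_{c,t}$ does, and $\theta$ holds at $r$.

By induction, the replacements that produce $\theta^\circ$ preserve truth values at all states of this model. For $\vee$, the disjuncts are mutually exclusive. Every conjunction begins with $s$ or some $p_{c,t}$, so it is false at the added helpers, and Lemma 3.6(1) applies there. At all other states both parts of Lemma 3.6 apply: the conjuncts are sentences without $q$, so they are invariant under swapping $v_1$ with $v_2$, or $v_3$ with $v_4$. Hence $\theta^\circ$ holds at $r$. ∎

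The classical encoding of a graph by two equivalence relations (cf. [17]) needs no connectives, so it transfers this result.

**Corollary 3.8.** *For $k\ge2$ and $\oplus\in[B\cup\{1\}]$, the problem $\mathsf{ER}_k\text{-SAT}(B)$ is coRE-complete, even for nominal-free sentences with one state variable.*

*Proof.* In a nominal-free xor-formula $\varphi$ with one modality, replace every atom $a$ by $\Diamond_1a$ and every original $\Diamond$ by $\Diamond_1\Diamond_2$. Call the result $\varphi^*$.

A structure over $\mathsf{ER}_k$ has a quotient whose states are the $R_1$-classes. Two classes are related if they contain $R_2$-related states, and a proposition holds at a class if it holds at some member. The quotient is reflexive and symmetric. By induction, $\varphi^*$ holds at $u$ exactly if $\varphi$ holds at the class of $u$ under the induced assignment.

Every reflexive symmetric frame $(W,R)$ is such a quotient. Take the pairs in $R$ as states, let $R_1$ relate pairs with the same first component, and let the $R_2$-classes be the sets $\{(u,v),(v,u)\}$. Now apply Theorem 3.7. ∎

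### 3.4 No path condition – The tractable case

Without a path condition, the problem is tractable. As in the modal algorithm of [7], it suffices to cancel equal summands. What needs proof is that the binder creates no further identities.

**Theorem 3.9.** *Let $B\subseteq\mathsf L$ and $J\subseteq\{1,\dots,k\}$. Let $\mathfrak F$ be the class of $k$-frames in which $R_i$ is total for all $i\in J$. Then $\mathfrak F\text{-SAT}(B)$ is in P.*

*Proof.* Let $\varphi$ be an xor-formula of modal depth $h$. Replace its free variables by new nominals.

*Normal forms.* For $d=h,\dots,0$, let $V_d$ be the $\mathbb F_2$-vector space of formal sums of the following terms:

- the *names*, that is, the nominals of $\varphi$ and the variables $x_0,\dots,x_{d-1}$;
- the propositions of $\varphi$ and the constant $1$;
- if $d<h$, the formulae $D_i\gamma={\downarrow}x_d.\Diamond_i\gamma$ for $\gamma\in V_{d+1}\setminus\{0\}$, where $\gamma\ne1$ if $i\in J$.

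In the excluded cases put $D_i0=0$, and $D_i1=1$ for $i\in J$. These equations are valid over $\mathfrak F$.

Consider a variable occurrence in $\varphi$ at modal depth $d$ whose binder has modal depth $j$. Replace it by $x_j$ if $j<d$, and by $1$ if $j=d$. Delete the original binders. Then, from the inside out, replace each $\Diamond_i$ by $D_i$, sort the summands, and cancel equal pairs. The number of terms never grows. So in polynomial time we obtain an element of $V_0$ equivalent to $\varphi$ over $\mathfrak F$.

It remains to show that every nonzero element of $V_0$ is satisfiable.

*A spanning list.* We define lists $L_d$ of elements of $V_d$, for $d=h,\dots,0$. The list $L_d$ starts with the names, continues with the propositions, and ends with $1$. If $d<h$, then just before $1$ it contains the entries
$$e(i,T)=\sum_{\emptyset\ne S\subseteq T}D_i\Big(\sum S\Big)$$
for all $i$ and all nonempty sets $T$ of entries of $L_{d+1}$, except $T=\{1\}$ when $i\in J$. These entries are grouped by $i$. Within a group, $e(i,T')$ precedes $e(i,T)$ if the earliest entry of $T'\mathbin\triangle T$ lies in $T'$.

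Möbius inversion gives $D_i(\sum T)=\sum_{\emptyset\ne S\subseteq T}e(i,S)$, and the omitted entries equal $1$. So, by downward induction, $L_d$ spans $V_d$.

*A model.* The states are the nominals of $\varphi$ and all sequences $(e_0,\dots,e_d)$ with $0\le d\le h$, where $e_j$ is an entry of $L_j$ that is not a name. A nominal names itself, and a proposition holds at the sequences ending in it.

For a possibly empty such sequence $\sigma=(e_0,\dots,e_{d-1})$, let $g_\sigma$ assign $(e_0,\dots,e_j)$ to $x_j$ for $j<d$. For an entry $e$ of $L_d$, let $\sigma\cdot e$ be the state named by $e$ under $g_\sigma$ if $e$ is a name. Otherwise let it be $\sigma$ extended by $e$.

Put $T_i(e)=T$ if $e=e(i,T)$. For all other entries, put $T_i(e)=\{1\}$ if $i\in J$ and $T_i(e)=\emptyset$ if not. A sequence $\tau$ of length at most $h$ that ends in $e$ has the $R_i$-successors $\tau\cdot t$ for $t\in T_i(e)$. All other states have just a loop in each relation. This frame is in $\mathfrak F$.

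**Claim.** At $\sigma\cdot e$ under $g_\sigma$, the entry $e$ is true and all earlier entries of $L_d$ are false.

We use downward induction on $d$. If $e$ is a name, the Claim holds because distinct names denote distinct states. Otherwise no name holds at $\tau=\sigma\cdot e$, and a proposition holds there exactly if it is $e$. This leaves the entries $e'=e(i,T')$ that equal or precede $e$.

Let $T=T_i(e)$. By Lemma 3.1, $e'$ holds at $\tau$ exactly if $T'$ is independent on the states $\tau\cdot t$, $t\in T$, under $g_\tau$. By induction, an entry $t'$ is true at $\tau\cdot t$ if $t'=t$, and false there if $t'$ precedes $t$.

If $e'=e$, the matrix of values is triangular with unit diagonal, so $e'$ is true.

If $e'$ precedes $e$, then the earliest entry $t^*$ of $T'\mathbin\triangle T$ lies in $T'$. This is so by the definition of the order if $e=e(i,T)$, and it is immediate for the default values $\emptyset$ and $\{1\}$ of $T$. The entries of $T'$ up to and including $t^*$ vanish at $\tau\cdot t$ for all $t\in T$ after $t^*$. They outnumber the remaining members of $T$ by one. So they are dependent and $e'$ is false. This proves the Claim.

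A nonzero $\gamma\in V_0$ is the sum of a nonempty set of entries of $L_0$. Let $e$ be the last of them. By the Claim, $\gamma$ is true at $\sigma\cdot e$ for the empty sequence $\sigma$. ∎

We can now establish Table 1.

**Theorem 3.10.** *Let $[B\cup\{1\}]=\mathsf L$. Let $\mathfrak F$ be the class of $k$-frames defined by finitely many conditions, each being totality or a path condition for one of the relations.*

1. *If no path condition occurs, then $\mathfrak F\text{-SAT}(B)$ is in P.*
2. *If $k\ge2$ and a path condition occurs, it is coRE-complete.*
3. *Let $k=1$, and let the path conditions form a nonempty subset of reflexivity, symmetry, transitivity and Euclideanness. The problem is decidable if one of the last two occurs, and coRE-complete otherwise.*

*Proof.* Theorems 3.5 and 3.9 give everything but the decidable cases in (3). These hold for all connectives. In them, we may restrict a model to the part generated by the state $w$ of evaluation, adding isolated reflexive states for names outside that part.

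Suppose the frames are Euclidean, which includes the case of symmetry together with transitivity. Then the set $C$ of states reachable from $w$ in at least one step satisfies $C\times C\subseteq R$. If $S$ is the successor set of $w$, then $uRv$ is defined by
$$(Cu\wedge Cv)\vee(u=w\wedge Sv)\vee(u=v\wedge u\ne w).$$
Substitute this into the standard translation of the input and into the frame conditions. The result is monadic, so Theorem 2.1(4) applies.

Otherwise the conditions are transitivity and possibly totality or reflexivity. The latter two are enforced on the generated part by the conjunct $\alpha\wedge\Box\alpha$, with $\alpha=\Diamond1$ or $\alpha={\downarrow}x.\Diamond x$. Now Theorem 2.1(3) applies. ∎

### 3.5 Everything else – The remaining clones

For negation alone and one equivalence relation, satisfiability without @ is in $\mathrm{AC}^0[2]$ [12]. With a second relation this bound fails, but the problem stays tractable.

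**Theorem 3.11.** *For $B\subseteq\mathsf N$, the problem $\mathsf{ER}_k\text{-SAT}(B)$ is in P. For $k\ge2$, the problem $\mathsf{ER}_k\text{-SAT}(\{\neg\})$ is not in $\mathrm{AC}^0[2]$.*

*Proof.* Discard inessential arguments and push negations inward. This leaves a string of operators followed by a literal or a constant. If it ends in $0$, it is unsatisfiable. If it ends in anything else but a negated bound variable, it is satisfiable on two isolated reflexive states.

So let it end in $\neg x$, and let $\rho$ be the string of modal operators after the last ${\downarrow}x$. Read $\rho$ from left to right with an initially empty stack. On $\Diamond_i$, push $i$ unless $i$ is on top. On $\Box_i$, pop if $i$ is on top.

**Claim.** The formula is satisfiable if and only if the final stack is nonempty.

If the formula is satisfiable, then by totality ${\downarrow}x.\rho\neg x$ holds at some state $w$. At each stage, the unread part holds at the end of a walk from $w$ whose relation indices spell the stack. For $\Diamond_i$ this is preserved by extending the walk, using transitivity if $i$ is on top. For $\Box_i$ it is preserved by symmetry if $i$ is on top, and by reflexivity otherwise. An empty final stack would give $\neg x$ at $w$, which is impossible.

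Conversely, let the final stack is nonempty. Take the free product of $k$ groups of order two. Its elements are the words over $\{1,\dots,k\}$ without equal adjacent letters. Let the $R_i$-classes be the sets $\{u,ui\}$, where $u$ does not end in $i$, and let $x$ name the empty word.

By backward induction, the unread part holds at every word that contains the current stack as a scattered subword. This is clear at the end. For a step with index $i$, suppose the stack is a subword of $u$ or $ui$, and let $\sigma$ be the stack with a final $i$, if any, removed. Then $\sigma$ does not end in $i$, so it is a subword of $u$. After $\Box_i$ the stack is $\sigma$, a subword of both $u$ and $ui$. After $\Diamond_i$ it is $\sigma i$, a subword of $ui$.

Thus ${\downarrow}x.\rho\neg x$ holds at the empty word. Left multiplications are automorphisms, so it holds everywhere, and so does the whole formula. This proves the Claim and the upper bound.

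For the lower bound, map a bit string $b_1\dots b_n$ to ${\downarrow}x.\alpha_1\cdots\alpha_n\beta_1\cdots\beta_n\neg x$. Here $\alpha_j=\Diamond_1\Diamond_2$ if $b_j=1$, and $\beta_j=\Box_2\Box_1$ if $b_j=0$. All other blocks are the dummy ${\downarrow}y.{\downarrow}y$. By the Claim, this formula is satisfiable exactly if the string has more ones than zeros. Majority is not in $\mathrm{AC}^0[2]$ [16]. ∎

**Corollary 3.12.** *Let $k\ge2$. Then $\mathsf{ER}_k\text{-SAT}(B)$ is in P if $B$ is contained in $\mathsf R_1$, $\mathsf M$ or $\mathsf N$, and coRE-complete otherwise.*

*Proof.* For $\mathsf R_1$ and $\mathsf M$, the arguments of [12] carry over. Consider one state that is reflexive for all relations and satisfies all atoms. By induction, it satisfies every $\mathsf R_1$-formula, and every monotone formula that is satisfiable over total relations. The other cases are Theorem 3.11 and Corollary 3.8. ∎

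## 4 Conclusions

The undecidability of hybrid binder logics does not depend on a complete set of connectives. Over reflexive or symmetric frames it needs only exclusive or, one diamond and one variable. With two modalities and more variables, a single path condition on one relation takes the affine fragment from polynomial time to undecidability. In particular, the decidability of the affine fragment without @ over one transitive or one equivalence relation does not extend to two.

We have not determined the exact complexity of the decidable cases in Theorem 3.10(3), nor classified arbitrary path conditions for a single modality. We also do not know whether one variable suffices for undecidability over two transitive relations.

## References

1. C. Areces, P. Blackburn, M. Marx. A road-map on complexity for hybrid logics. *CSL 1999*, LNCS 1683, 307–321.
2. R. Berger. The undecidability of the domino problem. *Memoirs of the AMS* 66, 1966.
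3. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
4. P. Blackburn, J. Seligman. Hybrid languages. *Journal of Logic, Language and Information* 4:251–272, 1995.
5. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem.* Springer, 1997.
6. S. Göller, A. Meier, M. Mundhenk, T. Schneider, M. Thomas, F. Weiß. The complexity of monotone hybrid logics over linear frames and the natural numbers. arXiv:1204.1196, 2012.
7. E. Hemaspaandra, H. Schnoor, I. Schnoor. Generalized modal satisfiability. *Journal of Computer and System Sciences* 76(7):561–578, 2010.
8. W. Hodges. *Model Theory.* Cambridge University Press, 1993.
9. A. Krebs, A. Meier. When symmetry yields NP-hardness: Affine ML-SAT on S5 frames. arXiv:2512.17378, 2025.
10. M. H. Löb. A reduction theorem for predicate logic. *Journal of Symbolic Logic* 37, 1972.
11. M. Marx. Narcissists, stepmothers and spies. *Description Logics 2002*.
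12. A. Meier, M. Mundhenk, T. Schneider, M. Thomas, V. Weber, F. Weiss. The complexity of satisfiability for fragments of hybrid logic — Part I. *MFCS 2009*, LNCS 5734, 587–599. arXiv:0906.1489.
13. M. Mundhenk, T. Schneider. Undecidability of multi-modal hybrid logics. *Electronic Notes in Theoretical Computer Science* 174(6):29–43, 2007.
14. M. Mundhenk, T. Schneider, T. Schwentick, V. Weber. Complexity of hybrid logics over transitive frames. arXiv:0806.4130, 2008.
15. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic.* Annals of Mathematics Studies 5, 1941.
16. A. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes* 41:333–338, 1987.
17. H. Rogers. Certain logical reduction and decision problems. *Annals of Mathematics* 64:264–284, 1956.
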